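\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\PL}{\mathcal{PL}}
\newcommand{\PD}{\mathcal{PD}}
\newcommand{\ML}{\mathcal{ML}}
\newcommand{\MDL}{\mathcal{MDL}}
\newcommand{\EMDL}{\mathcal{EMDL}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\idis}{\varovee}
\newcommand{\dep}[1]{\mathord{=}(#1)}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\tp}{\mathrm{tp}}

\title{Representability of Finite Algebras in Propositional Dependence Logics Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We show that it is undecidable whether a finite algebra with two binary operations is isomorphic to an algebra of formulas of propositional dependence logic ($\PD$), taken up to equivalence, under conjunction and disjunction. Moreover, no recursively enumerable first-order theory has exactly these algebras as its finite models. The proof also shows that soundness is $\Pi^0_1$-complete for the rules that lead from entailments to an entailment and are written with schematic letters, conjunction and disjunction alone. The same results hold for modal dependence logic ($\MDL$), for extended modal dependence logic ($\EMDL$), and for propositional and modal logic with intuitionistic disjunction.
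\end{abstract}

\section{Introduction}

A dependence cannot be observed in a single assignment. Logics of dependence therefore evaluate their formulas on sets of assignments or worlds, called \emph{teams}. V\"a\"an\"anen \cite{va08} defined \emph{modal dependence logic} ($\MDL$) in this way. Its modality-free part is \emph{propositional dependence logic} ($\PD$), and Ebbing et al.\ \cite{ebbing} strengthened it to \emph{extended modal dependence logic} ($\EMDL$). In all three logics a team satisfies a disjunction when it can be split into two parts, one for each disjunct. This connective is not idempotent, and the logics are not closed under uniform substitution.

Sano and Virtema \cite{sv} axiomatized the valid formulas of these logics by Hilbert systems and by labeled tableaus. Yang and V\"a\"an\"anen \cite{yv} gave natural deduction systems for the propositional logics, and sequent calculi have followed \cite{aiy,bgmy}. Validity and entailment are decidable, and their complexity is known \cite{virtema,hannula}. The calculi treat proposition symbols or classical formulas differently from arbitrary formulas. Thus they leave a basic question open: which principles govern conjunction and disjunction when these are applied to \emph{arbitrary} formulas?

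For classical logic the answer is a representation theorem. A finite algebra is an algebra of classical formulas under $\wedge$ and $\vee$ exactly when it is a distributive lattice \cite{birkhoff}. Algebras of team properties have been studied by Abramsky and V\"a\"an\"anen \cite{av}, by Quadrellaro \cite{quadrellaro}, and by Engstr\"om and Lorimer Olsson \cite{elo}, in languages with an implication or a negation. We know of no earlier characterization of the algebras that arise from the two connectives of $\PD$.

In this paper we prove that there is no effective characterization. For each of $\PD$, $\MDL$, $\EMDL$, and the logics $\PL(\idis)$ and $\ML(\idis)$ with intuitionistic disjunction, we obtain the following.
\begin{enumerate}
\item It is undecidable whether a finite algebra $(B,\wedge,\vee)$, given by its tables, can be represented by formulas of the logic. No recursively enumerable set of first-order axioms characterizes representability, even among finite algebras (Theorem~\ref{thm:main} and Corollary~\ref{cor:axioms}).
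\item It is $\Pi^0_1$-complete whether a \emph{pure} rule is sound (Theorem~\ref{thm:rules}). The premises and the conclusion of a pure rule are entailments between terms built from schematic letters by $\wedge$ and $\vee$. No proposition symbol, constant, dependence atom, negation or modality occurs in the rule.
\end{enumerate}
We also deduce that schematic validity over propositional teams is $\Pi^0_1$-complete for schemata built from $\vee$ and intuitionistic implication (Corollary~\ref{cor:implication}).

The closest earlier undecidability results concern stronger connectives. Knudstorp \cite{knudstorp} proved the undecidability of hyperboolean modal logic, in which the splitting disjunction is combined with Boolean negation. Almeida and Knudstorp \cite{ak} and Pawlowski \cite{pawlowski} proved the undecidability of Medvedev's logic, which is the schematic fragment of inquisitive logic \cite{cr}. That result needs both implication and intuitionistic disjunction: without the latter, Medvedev's logic agrees with intuitionistic logic \cite{szatkowski}. Almeida and Knudstorp name $\PD$ as a next logic to consider. Our results for $\PD$ concern algebras and rules with premises; we make no claim about its schemata without premises. On the positive side, Iemhoff and Yang \cite{iy} showed that $\PD$ is structurally complete for substitutions by flat formulas. The model for our first result is the theorem of Hirsch and Hodkinson \cite{hh} that representability of finite relation algebras is undecidable.

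As in \cite{hh,knudstorp,pawlowski}, we reduce from a tiling problem. The difficulty is that $\wedge$ and $\vee$ give no evident way to refer to a single member of a team, or to argue by cases. We obtain both from a minimal counterexample. Deleting any one point of it leaves a team to which the premises of a rule apply, and splitting that team colours the remaining points. Further premises then forbid short coloured cycles. For the converse we turn a periodic tiling into a counterexample by a probabilistic construction. Finally, we bound the size of the algebra generated by this counterexample in terms of the tile set alone, independently of the period of the tiling.

Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:rule} we define the rule of a tile set and extract a tiling from any counterexample to it. In Section~\ref{sec:model} we construct counterexamples from tilings. In Section~\ref{sec:undec} we bound the generated algebras and prove the theorems.

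\section{Preliminaries}\label{sec:prelim}

\subsection{Logics with team semantics}

The formulas of $\PL$ are built from literals $p$ and $\neg p$ by $\wedge$ and $\vee$. The logic $\PD$ also has the atoms $\dep{p_1,\dots,p_n,q}$, and $\PL(\idis)$ has the connective $\idis$ instead. A \emph{team} $T$ is a set of assignments $D\to\{0,1\}$, where $D$ is a finite set of proposition symbols. A literal holds in $T$ if it is true under all members of $T$. The other clauses are
\begin{align*}
T\models\varphi\wedge\psi &\quad\Leftrightarrow\quad T\models\varphi\text{ and }T\models\psi,\\
T\models\varphi\vee\psi &\quad\Leftrightarrow\quad T=T_1\cup T_2\text{ for some }T_1\models\varphi\text{ and }T_2\models\psi,\\
T\models\varphi\idis\psi &\quad\Leftrightarrow\quad T\models\varphi\text{ or }T\models\psi.
\end{align*}
The atom $\dep{p_1,\dots,p_n,q}$ holds in $T$ if any two members of $T$ that agree on $p_1,\dots,p_n$ agree on $q$.

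The logics $\ML$, $\MDL$ and $\ML(\idis)$ add $\Diamond$ and $\Box$ to $\PL$, $\PD$ and $\PL(\idis)$. Their teams are sets of worlds of a Kripke model. A team satisfies $\Box\varphi$ if the set of all its successors satisfies $\varphi$. It satisfies $\Diamond\varphi$ if $\varphi$ holds in some set of its successors that includes a successor of each member. In $\EMDL$ the arguments of a dependence atom may be arbitrary $\ML$-formulas. We write $\varphi\models\psi$ for entailment and $\varphi\equiv\psi$ for equivalence. Throughout the paper,
\[
\LL\in\{\PD,\ \PL(\idis),\ \MDL,\ \EMDL,\ \ML(\idis)\}.
\]
We need two known facts about these logics.

\begin{proposition}[\cite{yv}]\label{prop:complete}
Let $D$ be a finite nonempty set of proposition symbols. Every nonempty set of teams with domain $D$ that is closed under subteams is defined by a formula of $\PD$, and by a formula of $\PL(\idis)$.
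\end{proposition}

\begin{proposition}[see {\cite[Section 3]{sv}}]\label{prop:normal}
Every formula of $\LL$ is equivalent to a formula $\alpha_1\idis\dots\idis\alpha_n$, where the $\alpha_i$ belong to $\PL$ in the propositional case and to $\ML$ in the modal case.
\end{proposition}

\subsection{Representable algebras and pure rules}

An \emph{algebra} is a nonempty set with two binary operations $\wedge$ and $\vee$. No laws are assumed.

\begin{definition}
An algebra $B$ is \emph{representable in $\LL$} if there are pairwise inequivalent $\LL$-formulas $\varphi_a$, $a\in B$, such that $\varphi_{a\wedge b}\equiv\varphi_a\wedge\varphi_b$ and $\varphi_{a\vee b}\equiv\varphi_a\vee\varphi_b$ for all $a,b\in B$.
\end{definition}

\begin{definition}
A \emph{term} is built from schematic \emph{letters} by $\wedge$ and $\vee$. A \emph{pure rule} is an expression
\[
\frac{s_1\vdash t_1\quad\cdots\quad s_n\vdash t_n}{s\vdash t}
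\]
made of terms. It is \emph{sound for $\LL$} if every substitution of $\LL$-formulas for letters that turns all premises into true entailments does so with the conclusion. It \emph{holds} in an algebra if every interpretation of the letters that satisfies the premises satisfies the conclusion, where $s\vdash t$ is read as $s\wedge t=s$.
\end{definition}

For instance, the rule from $P\vdash Q$ to $P\vee R\vdash Q\vee R$ is sound for $\LL$. The rule from $P\vdash R$ and $Q\vdash R$ to $P\vee Q\vdash R$ is not.

A \emph{complex} on a set $X$ is a nonempty family of subsets of $X$ that is closed under subsets. The complexes on $X$ form an algebra $\Cx(X)$ with
\[
a\wedge b:=a\cap b,\qquad a\vee b:=\{U\cup V\mid U\in a,\ V\in b\}.
\]
In this algebra $\vdash$ is inclusion. We also put $a\idis b:=a\cup b$.

\begin{lemma}\label{lem:transfer}
A finite algebra is representable in $\LL$ iff it embeds into $\Cx(X)$ for some finite $X$. A pure rule is sound for $\LL$ iff it holds in $\Cx(X)$ for every finite $X$.
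\end{lemma}
\begin{proof}
First, $\Cx(X)$ is representable for each finite $X$: identify $X$ with a set of assignments and use Proposition~\ref{prop:complete}. This covers the modal logics too. Indeed, the truth of a propositional formula in a set of worlds depends only on the set of their assignments, and every set of assignments arises in this way.

It remains to embed the algebra generated by finitely many $\LL$-formulas, taken up to equivalence, into some $\Cx(X)$ with $X$ finite. Write the formulas as in Proposition~\ref{prop:normal}, and let $\Phi$ be the finite set of all the disjuncts. For an assignment or world $w$, let $\tp(w)$ be the set of formulas in $\Phi$ that are true at $w$. Let $X$ be the set of all possible values of $\tp$. Associate with $a\in\Cx(X)$ the property ``$\tp[T]\in a$'' of teams $T$. This map is injective, since by taking disjoint unions of models every subset of $X$ is of the form $\tp[T]$. It preserves $\wedge$ and $\idis$. It preserves $\vee$, since a splitting of $T$ gives a splitting of $\tp[T]$ by images, and conversely by preimages. Its range contains the properties defined by the given formulas, because a team satisfies a formula of $\Phi$ iff all its members do. The inverse map gives the embedding. \qed
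\end{proof}

Suppose that each letter is interpreted as the closure under subsets of a nonempty family of \emph{generating sets}. A \emph{selection} for a term picks, for each occurrence of a letter, one of the generating sets of that letter. Different occurrences may receive different sets. The \emph{value} of the selection is the set obtained by reading $\wedge$ as $\cap$ and $\vee$ as $\cup$. The next lemma is a version of the normal form by selection functions in \cite{virtema,sv}. It follows by a direct induction on the term.

\begin{lemma}\label{lem:selection}
A set belongs to the complex denoted by a term iff it is contained in the value of some selection for that term.
\end{lemma}

\subsection{Domino systems}

A \emph{domino system} is a triple $\DD=(\Theta,R_1,R_2)$, where $\Theta$ is a finite nonempty set of \emph{tiles} and $R_1,R_2\subseteq\Theta^2$. Put $e_1=(1,0)$ and $e_2=(0,1)$. A \emph{periodic tiling} is a map $\tau:\ZZ_m^2\to\Theta$, for some $m\geq1$, such that $(\tau(v),\tau(v+e_k))\in R_k$ for all $v$ and $k\in\{1,2\}$. We may always replace $m$ by a multiple.

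\begin{proposition}[\cite{gk}, see also \cite{jeandel}]\label{prop:domino}
The set of domino systems that have a periodic tiling is $\Sigma^0_1$-complete.
\end{proposition}

We assume that every tile has a \emph{parity} in $\ZZ_2^2$, and that the parities of $t$ and $t'$ differ by $e_k$ whenever $(t,t')\in R_k$. This is achieved by passing to the tiles $\Theta\times\ZZ_2^2$, which does not affect the existence of a periodic tiling. For $k\in\{1,2\}$ we write $\bar k:=3-k$.\section{Encoding tilings by pure rules}\label{sec:rule}

\subsection{Reasoning with minimal counterexamples}

The following example shows the mechanism of the encoding. It also shows that the mechanism depends on finiteness.

\begin{example}\label{ex:finite}
Consider the rule with the conclusion $G\vee G\vdash G$ and the six premises
\[
G\vdash P_0\vee P_1,\qquad G\vdash Q_0\vee Q_1,\qquad P_b\vee Q_c\vee(P_{1-b}\wedge Q_{1-c})\vdash G,
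\]
where $b,c\in\{0,1\}$. This rule is sound for $\LL$. Suppose that the premises hold for complexes on a finite set, and let $X$ be a minimal member of $(G\vee G)\setminus G$. Then $X$ has two distinct points $x,y$, and its proper subsets belong to $G$. Write $X\setminus\{x\}=U_0\cup U_1$ and $X\setminus\{y\}=V_0\cup V_1$ with $U_i\in P_i$ and $V_i\in Q_i$. Choose $b,c$ with $y\in U_b$ and $x\in V_c$. Then $X=U_b\cup V_c\cup(U_{1-b}\cap V_{1-c})\in G$, a contradiction.

The rule fails in $\Cx(2^{\mathbb N})$. List the proper clopen subsets of $2^{\mathbb N}$ as $U_0,U_1,\dots$, and choose pairwise distinct coordinates $i_n,j_n$ such that $U_0,\dots,U_n$ depend on neither $i_n$ nor $j_n$. Generate $G$ by the sets $U_n$, generate $P_b$ by the sets $\{x\in U_n\mid x(i_n)=b\}$, and generate $Q_c$ likewise with $j_n$. The first two premises hold and the conclusion fails. Each selection for the left side of another premise has a clopen value, and we claim that it misses a point. If the two $P$-sets or the two $Q$-sets have different indices, such a point is found by fixing three coordinates. Otherwise let the $P$-sets have index $n$ and the $Q$-sets index $n'$, say with $n\leq n'$. Then any $x\notin U_n$ with $x(j_{n'})=1-c$ is missed.
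\end{example}

\subsection{The rule of a domino system}

Fix a domino system $\DD$. A \emph{shade} is a tile or one of three new symbols $\omega_0,\omega_1,\omega_2$. Put
\[
C:=(\Theta\cup\{\omega_0,\omega_1,\omega_2\})\times\{0,1,2\},\qquad \Omega_i:=\{\omega_i\}\times\{0,1,2\},
\]
and $\Omega:=\Omega_0\cup\Omega_1\cup\Omega_2$. An element $c=(t,l)$ of $C\setminus\Omega$ is a \emph{tile colour}, and its parity is that of $t$. For such $c$ and $k\in\{1,2\}$, define
\[
N_k(c):=\{(t',l')\in C\mid (t,t')\in R_k\},\qquad I_k(c):=\{c\}\cup\Omega_k.
\]

We use four \emph{views}. The views $A^1$ and $A^2$ have the set of colours $C$, and the views $S^1$ and $S^2$ have the set of colours $\{0,1,2\}$. There is a letter $V_c$ for each view $V$ and each colour $c$ of $V$, and one further letter $G$. For a nonempty set $I$ of colours of $V$, put $V_I:=\bigvee_{c\in I}V_c$. We write $V_{\neq c}$ when $I$ consists of all colours of $V$ except $c$. For distinct views $V^{(1)},\dots,V^{(r)}$, define
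\[
\cyc\big(V^{(1)}_{c_1},\dots,V^{(r)}_{c_r}\big):=\bigvee_{i=1}^r V^{(i)}_{c_i}\ \vee\ \bigwedge_{i=1}^r V^{(i)}_{\neq c_i}.
\]

\begin{definition}
The pure rule $\rho_\DD$ has the conclusion $G\vee G\vdash G$ and the premises listed in Table~\ref{table:rule}.
\end{definition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{l@{\quad}l@{\qquad}l}
\hline
(R1) & $G\vdash\bigvee_c V_c$ & for each view $V$\\
(R2) & $\cyc(A^1_c,A^2_d)\vdash G$ & $c,d\in C$, $c\neq d$\\
(R3) & $\cyc(A^k_c,S^k_0,A^{\bar k}_d)\vdash G$ & $\dagger$, $d\in C\setminus(N_k(c)\cup I_k(c))$\\
(R4) & $A^k_{I_k(c)}\vee S^k_j\vee\big(A^k_{C\setminus I_k(c)}\wedge S^k_{3-j}\big)\vdash G$ & $\dagger$, $j\in\{1,2\}$\\
(R5) & $A^1_\Omega\vee A^1_\Omega\vdash G$ & \\
\hline
\multicolumn{3}{l}{$\dagger$: $k\in\{1,2\}$ and $c$ is a tile colour.}
\end{tabular}
\caption{The premises of $\rho_\DD$}\label{table:rule}
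\end{table}

Each view will colour the ordered pairs of distinct points of a team. The view $A^1$ places a tile on a pair consisting of a row and a column, and $A^2$ is its converse. The colour $0$ of $S^k$ marks a step in direction $k$.

\subsection{From counterexamples to tilings}

\begin{lemma}\label{lem:totiling}
If $\rho_\DD$ fails in the algebra of complexes on some finite set, then $\DD$ has a periodic tiling.
\end{lemma}
\begin{proof}
Fix an interpretation that satisfies the premises but not the conclusion, and identify terms with the complexes they denote. Let $X$ be a minimal member of $(G\vee G)\setminus G$. A member of $G\vee G$ with at most one point belongs to $G$, so $|X|\geq2$. By minimality, $X\setminus\{x\}\in G$ for every $x\in X$. Since $X\notin G$, the set $X$ belongs to none of the left sides of (R2)--(R5).

By (R1), for every view $V$ and every $x\in X$ we can partition $X\setminus\{x\}$ into possibly empty sets $V_c(x)\in V_c$. Write $V(x,y)=c$ if $y\in V_c(x)$, and put $V_I(x):=\bigcup_{c\in I}V_c(x)$.

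We use the following observation. Let $x_1,\dots,x_r\in X$ be points, not necessarily distinct, that all lie in $U:=\bigcup_i V^{(i)}_{c_i}(x_i)$. A point of $X\setminus U$ differs from each $x_i$, and so it lies in each $V^{(i)}_{\neq c_i}(x_i)$. Hence $X\in\cyc(V^{(1)}_{c_1},\dots,V^{(r)}_{c_r})$.

\medskip
\noindent\textit{Claim 1.} $A^1(x,y)=A^2(y,x)$ whenever $x\neq y$.

\smallskip
Otherwise the observation, applied to $x,y$, contradicts (R2).

\medskip
\noindent\textit{Claim 2.} If $A^k(y,x)=c$ is a tile colour and $S^k(x,z)=0$, then $z\neq y$ and $A^k(y,z)\in N_k(c)\cup I_k(c)$.

\smallskip
We apply the observation to $y,x,z$ and (R3). We have $x\in A^k_c(y)$ and $z\in S^k_0(x)$. If $z=y$, then these two sets already contain all three points, and any $d\in\Omega_0$ gives a contradiction. So $z\neq y$. For $d:=A^k(y,z)$, Claim~1 gives $y\in A^{\bar k}_d(z)$. Thus $d$ is not among the colours listed in (R3).

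\medskip
\noindent\textit{Claim 3.} If $A^k(y,x)=c$ is a tile colour, then there is a point $z$ with $S^k(x,z)=0$ and $A^k(y,z)\in N_k(c)$.

\smallskip
Put $I:=I_k(c)$ and $j:=S^k(x,y)$. By Claim~2, $j\neq0$. By (R4), some $z\in X$ lies outside
\[
A^k_I(y)\cup S^k_j(x)\cup\big(A^k_{C\setminus I}(y)\cap S^k_{3-j}(x)\big).
\]
This set contains $x$ and $y$, so both $A^k(y,z)$ and $S^k(x,z)$ are defined. We get $A^k(y,z)\notin I$, and then $S^k(x,z)=0$. Now apply Claim~2.

\medskip
There are $x_0\neq y_0$ such that $A^1(y_0,x_0)$ is a tile colour. Otherwise $X=A^1_\Omega(x)\cup A^1_\Omega(y)$ for any two distinct points $x,y$, contrary to (R5). By Claims~1 and~3 there are infinite sequences $(x_i)$ and $(y_j)$ with
\begin{align*}
S^1(x_i,x_{i+1})&=0, & A^1(y_0,x_{i+1})&\in N_1\big(A^1(y_0,x_i)\big),\\
S^2(y_j,y_{j+1})&=0, & A^2(x_0,y_{j+1})&\in N_2\big(A^2(x_0,y_j)\big).
\end{align*}
We choose $x_{i+1}$ as a function of $x_i$, and $y_{j+1}$ as a function of $y_j$. Both sequences are then eventually periodic.

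\medskip
\noindent\textit{Claim 4.} For all $i,j$, the colour $c_{i,j}:=A^1(y_j,x_i)$ is defined and is a tile colour. Moreover, $c_{i,j}\in N_1(c_{i-1,j})$ if $i>0$, and $c_{i,j}\in N_2(c_{i,j-1})$ if $j>0$.

\smallskip
We use induction on $i+j$. If $i=0$ or $j=0$, the claim holds by construction. Otherwise apply Claim~2 to $y_j,x_{i-1},x_i$ with $k=1$, and to $x_i,y_{j-1},y_j$ with $k=2$. This gives $x_i\neq y_j$ and
\[
c_{i,j}\in\big(N_1(c_{i-1,j})\cup\{c_{i-1,j}\}\cup\Omega_1\big)\cap\big(N_2(c_{i,j-1})\cup\{c_{i,j-1}\}\cup\Omega_2\big).
\]
As $\Omega_1\cap\Omega_2=\emptyset$, the colour $c_{i,j}$ is a tile colour. Let $u$ be the parity of $c_{i-1,j-1}$. Then $c_{i-1,j}$ has parity $u+e_2$ and $c_{i,j-1}$ has parity $u+e_1$. All members of $N_1(c_{i-1,j})$ and $N_2(c_{i,j-1})$ have parity $u+e_1+e_2$. These three parities are distinct, so $c_{i,j}\in N_1(c_{i-1,j})\cap N_2(c_{i,j-1})$.

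\medskip
Take $h$ and $m\geq1$ with $x_{h+m}=x_h$ and $y_{h+m}=y_h$. By Claim~4, the shades of $c_{h+i,h+j}$ for $0\leq i,j<m$ form a periodic tiling. \qed
\end{proof}

\section{Counterexamples from periodic tilings}\label{sec:model}

In the proof above, the sets used for the colours of a view all came from one point. To verify a premise we must consider every selection, including those that take sets from many different points. We shall make the colourings irregular enough that such a selection misses a point. For use in Section~\ref{sec:undec} we also require the following property.

\begin{definition}
Let a set $X$ be partitioned into \emph{cells}. A complex on $X$ is \emph{tame} if it equals $\{\emptyset\}$ or has every cell as a member.
\end{definition}

In this section $\tau:\ZZ_m^2\to\Theta$ is a periodic tiling of $\DD$ with $m\geq3$. Let $q$ be the largest number of occurrences of letters in a premise of $\rho_\DD$. Note that $q$ does not depend on $\tau$.

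\subsection{A generic set of points}

Let $Y:=\ZZ_m\times\{1,\dots,M\}$, where $M$ will be large. The first component of $a\in Y$ is its \emph{position} $\pos(a)$. Put $X:=Y\times Y$. Throughout Section~\ref{sec:model}, $x_1$ and $x_2$ denote the two coordinates of a point $x\in X$. We equip these sets with the following data.
\begin{itemize}
\item Each two-element subset of $Y$ has exactly one \emph{kind}: it is \emph{clear}, \emph{blocked} or \emph{linked}. The kind ``linked'' is permitted only if the two positions differ by $\pm1$. Two equal elements have no kind.
\item Each ordered pair of distinct points $x,y\in X$ has three \emph{labels} $\lambda_0(x,y)$, $\lambda_1(x,y)$, $\lambda_2(x,y)$ in $\{0,1,2\}$.
\item Each point of $X$ is assigned to one of $q+1$ cells.
\end{itemize}

\begin{definition}
Let $W\subseteq X$ with $|W|\leq q$, and put $W_i:=\{w_i\mid w\in W\}$. A \emph{request over $W$} makes the following demands on a point $z\in X$.
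\begin{enumerate}
\item Each coordinate $z_i$ is either a prescribed element of $W_i$ or is \emph{fresh}. In the latter case $z_i\notin W_i$, and the request prescribes $\pos(z_i)$ and a permitted kind for each pair $\{a,z_i\}$ with $a\in W_i$. At least one coordinate is fresh.
\item The labels $\lambda_h(w,z)$ and $\lambda_h(z,w)$ are prescribed for all $w\in W$ and $h\leq2$.
\item The cell of $z$ is prescribed.
\end{enumerate}
\end{definition}

The next lemma is the usual argument for extension axioms in random structures, as in \cite{fagin}.

\begin{lemma}\label{lem:generic}
For large enough $M$, the data can be chosen so that every request is met by some point.
\end{lemma}
\begin{proof}
Choose all kinds, labels and cells independently and uniformly among the permitted values. Fix a request over $W$. Take $\lfloor(M-2q)/2\rfloor$ candidates for $z$ that have the prescribed coordinates and positions, and whose fresh coordinates are pairwise distinct elements outside $W_1\cup W_2$. For each candidate, success depends on at most $2q$ kinds, at most $6q$ labels and one cell. Its probability is thus at least $3^{-8q}/(q+1)$. Different candidates involve disjoint sets of random choices. So the probability that the request is not met decreases exponentially in $M$. For fixed $m$ and $q$ there are $O(M^{2q})$ requests, and the union bound gives the claim. \qed
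\end{proof}

We fix such data. In particular, all cells are nonempty.

\subsection{The interpretation}

For distinct $x,y\in X$ we define a shade $\gamma(x,y)$.
\begin{itemize}
\item If $\{x_1,y_1\}$ and $\{x_2,y_2\}$ are both clear, then
\[
\gamma(x,y):=\tau\big(\pos(y_1)-\pos(x_1),\ \pos(x_2)-\pos(y_2)\big).
\]
\item For $k\in\{1,2\}$, we put $\gamma(x,y):=\omega_k$ in two cases:
\begin{itemize}
\item $\{x_k,y_k\}$ is blocked or linked, and $\{x_{\bar k},y_{\bar k}\}$ is clear;
\item $\{x_k,y_k\}$ is linked and $x_{\bar k}=y_{\bar k}$.
\end{itemize}
\item In all remaining cases $\gamma(x,y):=\omega_0$.
\end{itemize}
These cases are mutually exclusive, and the conditions for the shades $\omega_i$ are symmetric in $x$ and $y$. Call $(x,y)$ a \emph{$k$-step} if $x_{\bar k}=y_{\bar k}$, the pair $\{x_k,y_k\}$ is linked, and $\pos(y_k)=\pos(x_k)+1$. Define
\begin{align*}
A^1(x,y)&:=\big(\gamma(x,y),\lambda_0(x,y)\big),\qquad A^2(x,y):=A^1(y,x),\\
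S^k(x,y)&:=\begin{cases}\lambda_k(x,y)&\text{if $(x,y)$ is a $k$-step,}\\ \max\{1,\lambda_k(x,y)\}&\text{otherwise.}\end{cases}
\end{align*}
For a view $V$, put $V_c(x):=\{y\neq x\mid V(x,y)=c\}$, and define $V_I(x)$ and $V_{\neq c}(x)$ as the corresponding unions.

Call a tile colour \emph{unused} if its tile is not in the range of $\tau$. The generating sets of the letter $V_c$ are the sets $V_c(x)$ for $x\in X$ and, unless $c$ is unused, all the cells. If $c$ is unused, then $V_c$ denotes $\{\emptyset\}$. The letter $G$ denotes the complex of all proper subsets of $X$. Thus every letter denotes a tame complex.

\subsection{Verifying the premises}

Fix a selection for the left side of one of the premises (R2)--(R5). For each occurrence whose selected set is taken from the sets $V_c(w)$, record such a point $w$ as the \emph{owner} of the occurrence. The other occurrences receive cells and have no owner. Let $W$ be the set of owners, so that $|W|\leq q$. At most $q$ cells are selected.

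All requests below are over $W$ and prescribe a cell that is not selected. Demands that we do not mention are chosen arbitrarily. Hence a requested point $z$ can lie only in the sets of occurrences that have an owner.

For $w\in W$, the colour $V(w,z)$ is determined by the demands on the coordinates of $z$ together with a single label. For $V=A^1,A^2,S^1,S^2$ this label is, respectively,
\[
\lambda_0(w,z),\qquad\lambda_0(z,w),\qquad\lambda_1(w,z),\qquad\lambda_2(w,z).
\]
These labels can be prescribed independently, and the values $1$ and $2$ always give different colours.

\begin{lemma}\label{lem:rigid}
Let $V$ be a view. Suppose that $X$ is the union of the sets selected for one occurrence of $V_c$ for each colour $c$ of $V$, and for at most one occurrence of a letter from each other view. Then there is an $x\in W$ such that, for every $c$, the set selected for this occurrence of $V_c$ is $V_c(x)$.
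\end{lemma}
\begin{proof}
In every request we use the labels of the other views to keep $z$ out of their sets. So $z$ must lie in the set of one of the given occurrences of the letters $V_c$. In the rest of the proof, ``owner'' refers to these occurrences.

Let $V=S^k$. Request a point with two fresh coordinates. No pair $(w,z)$ is then a $k$-step, so $z$ avoids the set of $V_0$. If $V_1$ and $V_2$ have no common owner, prescribe the label $2$ for the owner of $V_1$ and the label $1$ for the owner of $V_2$, where these owners exist. Then $z$ is not covered. Hence $V_1$ and $V_2$ have a common owner $x$. Next request a $k$-step $(x,z)$ with $\lambda_k(x,z)=0$, and with $\lambda_k(w,z)=1$ for all $w\neq x$. This point is covered only if $x$ also owns $V_0$.

Let $V=A^k$. Say that $w$ \emph{owns the shade} $b$ if it owns all of $V_{(b,0)}$, $V_{(b,1)}$, $V_{(b,2)}$. A shade has at most one owner. Say that $w$ \emph{sees} the shade of $V(w,z)$; this shade is determined by the demands on the coordinates of $z$. We claim:
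\begin{quote}
$(*)$ For any demands on the coordinates of $z$, some $w\in W$ owns the shade that it sees.
\end{quote}
Indeed, otherwise we could prescribe for every $w$ a label such that $w$ does not own the letter of the colour $V(w,z)$, and $z$ would not be covered. We now apply $(*)$ to four kinds of demands.

\smallskip
\noindent(a) Let both $z_i$ be fresh and blocked with all of $W_i$. Every $w$ sees $\omega_0$. So $\omega_0$ has an owner, which we call $x$.

\smallskip
\noindent(b) Fix $i\in\{1,2\}$ and put $j:=3-i$. Let $z_i$ be fresh and blocked with all of $W_i$. Let $z_j$ be fresh, clear with $x_j$, and blocked with the rest of $W_j$. The points $w$ with $w_j=x_j$ see $\omega_i$. The others see $\omega_0$, which they do not own. So $\omega_i$ has an owner $y$, and $y_j=x_j$.

\smallskip
\noindent(c) With the same $i$ and $j$, let $z_j=x_j$, and let $z_i$ be fresh, linked with $x_i$, and blocked with the rest of $W_i$. Every $w$ sees $\omega_i$ or $\omega_0$, and $x$ sees $\omega_i$. By $(*)$, the point $y$ sees $\omega_i$. As $y_j=z_j$, the pair $\{y_i,z_i\}$ is linked. Hence $y_i=x_i$ and $y=x$. So $x$ owns $\omega_0$, $\omega_1$ and $\omega_2$.

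\smallskip
\noindent(d) Let $t$ be in the range of $\tau$. Let both $z_i$ be fresh, clear with $x_i$, and blocked with the rest of $W_i$. Choose their positions so that $x$ sees $t$. Every $w\neq x$ sees one of $\omega_0,\omega_1,\omega_2$, which it does not own. So $x$ owns $t$.

\smallskip
Finally, for an unused colour $c$ the selected set is $\emptyset=V_c(x)$. \qed
\end{proof}

\begin{lemma}\label{lem:fromtiling}
If $\DD$ has a periodic tiling, then $\rho_\DD$ fails under an interpretation of its letters by tame complexes on a finite set with $q+1$ cells.
\end{lemma}
\begin{proof}
We use the interpretation above. The conclusion fails, since $X\in(G\vee G)\setminus G$. The premises (R1) hold, since $X\setminus\{x\}=\bigcup_cV_c(x)$. By Lemma~\ref{lem:selection}, it remains to show that no selection for the left side of another premise has the value $X$. Suppose that some selection does.

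Consider first a term $\cyc(V^{(1)}_{c_1},\dots,V^{(r)}_{c_r})$. For each $i$, the set $X$ is covered by the sets selected for the $r$ outer letters and for the letters in $V^{(i)}_{\neq c_i}$. Lemma~\ref{lem:rigid} gives a point $w^i$ such that the $i$th outer letter receives $V^{(i)}_{c_i}(w^i)$ and the $i$th conjunct has the value $V^{(i)}_{\neq c_i}(w^i)$. Neither set contains $w^i$. Hence $V^{(j)}(w^j,w^i)=c_j$ for some $j\neq i$. Draw an arrow from $j$ to $i$ in this case. Every index has an incoming arrow, so there is a directed cycle of length at least $2$.

\medskip
\noindent\textit{Premise (R2).} The cycle gives $A^1(x,y)=c$ and $A^2(y,x)=d$ for some $x,y$. Thus $c=d$, which is excluded.

\medskip
\noindent\textit{Premise (R3).} There are three possible cycles of length $2$.
\begin{itemize}
\item If $A^k(y,x)=c$ and $A^{\bar k}(x,y)=d$, then $d=c$, which is excluded.
\item If $A^k(y,x)=c$ and $S^k(x,y)=0$, then $\{x_k,y_k\}$ is both clear and linked, which is impossible.
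\item If $S^k(x,z)=0$ and $A^{\bar k}(z,x)=d$, then $d\in\Omega_k$, which is excluded.
\end{itemize}
A cycle of length $3$ has two possible orientations. In both, $A^k(y,x)=c$ for some $x,y$. In one, $A^k(y,z)=d$ for a $k$-step $(x,z)$. In the other, $A^k(z,x)=d$ for a $k$-step $(z,y)$. In either case, the pair with colour $d$ arises from the pair with colour $c$ by moving the $k$th coordinate of one point along a link.

The $\bar k$th coordinates of the new pair are still clear. Its $k$th coordinates are distinct, since otherwise the clear pair $\{x_k,y_k\}$ would be linked. If they are blocked or linked, then $d\in\Omega_k$. Suppose that they are clear. The shade of $A^k(y,x)$ is $\tau(v)$ for a vector $v$ whose $k$th component is $\pos(x_k)-\pos(y_k)$. Both moves increase this component by $1$. So the shade of $d$ is $\tau(v+e_k)$, and $d\in N_k(c)$. Both possibilities are excluded in (R3).

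\medskip
\noindent\textit{Premise (R4).} Put $I:=I_k(c)$, and let $F_1$ and $F_2$ be the sets selected for $S^k_1$ and $S^k_2$. The sets selected for the letters of $A^k$ cover $X$ together with $F_j$. By Lemma~\ref{lem:rigid} there is a point $y\in W$ with
\[
X=A^k_I(y)\cup F_j\cup\big(A^k_{C\setminus I}(y)\cap F_{3-j}\big).
\]
In particular, $y\in F_j$ and $X=A^k_I(y)\cup F_1\cup F_2$.

Request a point $z$ whose coordinates $z_i$ are both fresh and blocked with all of $W_i$. Then $A^k(y,z)\in\Omega_0$, so $z\notin A^k_I(y)$. If $S^k_1$ and $S^k_2$ had no common owner, we could choose the labels $\lambda_k$ so that $z\notin F_1\cup F_2$. Hence $F_1=S^k_1(x)$ and $F_2=S^k_2(x)$ for some $x\in W$. As $x\notin F_1\cup F_2$, we have $x\in A^k_I(y)$. The shade of $A^k(y,x)$ is therefore a tile or $\omega_k$. In both cases $x_k\neq y_k$.

Thus we can request a $k$-step $(x,z)$ such that $\{y_k,z_k\}$ is clear. We also demand that $\lambda_k(x,z)=0$, and that the second component of $A^k(y,z)$ differs from that of $c$. Then $z\notin F_1\cup F_2$ and $A^k(y,z)\neq c$. Since $\{y_k,z_k\}$ is clear, $A^k(y,z)\notin\Omega_k$. So $z$ is not covered, a contradiction.

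\medskip
\noindent\textit{Premise (R5).} Request a point $z$ whose coordinates $z_i$ are both fresh and clear with all of $W_i$. Then $A^1(w,z)$ is a tile colour for every $w\in W$, and $z$ is not covered. \qed
\end{proof}

\section{Undecidability of representability}\label{sec:undec}

\subsection{Algebras generated by tame complexes}

A single complex can generate an arbitrarily large algebra. For instance, the complex of the sets with at most one point generates the complex of the sets with at most $n$ points, for every $n\geq1$. Tameness rules this out. The proof of the next lemma bounds an algebra through its proper quotients, in the spirit of Diego's proof that Hilbert algebras are locally finite \cite{diego}.

\begin{lemma}\label{lem:bound}
There is a computable function $f$ such that any $n$ tame complexes on a finite set $X$ with $K$ cells generate a subalgebra of $\Cx(X)$ with at most $f(n,K)$ elements.
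\end{lemma}
\begin{proof}
We prove a relativized statement. For a complex $\Delta$ on $X$, let $\Cx_\Delta$ be the algebra of the complexes contained in $\Delta$, with the operations $a\cap b$ and $a\vee_\Delta b:=(a\vee b)\cap\Delta$. Call $a\in\Cx_\Delta$ \emph{tame in $\Delta$} if $a=\{\emptyset\}$, or if $a$ contains every member of $\Delta$ that lies within a single cell. These elements form a subalgebra. If $\Delta'\subseteq\Delta$ is a complex, then $a\mapsto a\cap\Delta'$ is a homomorphism from $\Cx_\Delta$ to $\Cx_{\Delta'}$, because $\Delta'$ is closed under subsets. This homomorphism preserves tameness.

Fix $n$, and let $B\subseteq\Cx_\Delta$ be generated by at most $n$ elements that are tame in $\Delta$. We bound $|B|$ by induction on $K$, uniformly in $X$ and $\Delta$. If $K=0$, then $X=\emptyset$, and we put $f(n,0):=1$. Otherwise fix a cell $E$ and define
\[
a^+:=\{U\in\Delta\mid U\setminus E\in a\}.
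\]
This is a complex with $a\subseteq a^+\subseteq\Delta$. The \emph{rank} of $B$ is the number of complexes $a^+\neq\Delta$ with $a\in B$. Define an increasing function $g$ by
\[
g(0):=2^{n+1},\qquad g(r):=2^{\,n+1+(r\,g(r-1))^2}.
\]

\noindent\textit{Claim.} If $B$ has rank at most $r$, then $|B|\leq g(r)$.

\smallskip
We use induction on $r$, for all $\Delta$ simultaneously. Let $H:=\{a\in B\mid a^+\neq\Delta\}$. If $r=0$, then $H$ is empty. Otherwise consider a complex $\Delta'=b^+$ with $b\in H$, and let $B'$ be the image of $B$ in $\Cx_{\Delta'}$. Computed in $\Delta'$, the complex $(a\cap\Delta')^+$ equals $a^+\cap\Delta'$. This is $\Delta'$ both when $a^+=\Delta$ and when $a^+=\Delta'$. Hence $B'$ has rank at most $r-1$. Every $a\in B$ with $a^+=\Delta'$ is contained in $\Delta'$, and so belongs to $B'$. There are at most $r$ choices of $\Delta'$, and therefore $|H|\leq r\,g(r-1)$.

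Now let $a,b\in B$ both differ from $\{\emptyset\}$. For $U\in a^+$ we have $U\setminus E\in a$, and $U\cap E\in b$ by tameness. Thus $a^+\subseteq a\vee_\Delta b$, and symmetrically $b^+\subseteq a\vee_\Delta b$. So either $a\vee_\Delta b=\Delta$, or both $a$ and $b$ belong to $H$. Moreover, $\{\emptyset\}$ is neutral for $\vee_\Delta$. By induction on terms, every element of $B$ is an intersection of some of the following complexes: the generators, $\Delta$, and the complexes $a\vee_\Delta b$ with $a,b\in H$. Hence $|B|\leq2^{n+1+|H|^2}\leq g(r)$, which proves the claim.

\smallskip
Let $\Delta^-$ consist of the members of $\Delta$ that are disjoint from $E$. It is a complex on $X\setminus E$, which has $K-1$ cells. The complex $a^+$ is determined by $a\cap\Delta^-$. So the rank of $B$ is at most $f(n,K-1)$, and we may put $f(n,K):=g(f(n,K-1))$. The lemma is the case in which $\Delta$ is the power set of $X$. \qed
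\end{proof}

\subsection{Finite algebras}

\begin{theorem}[Undecidability of representability]\label{thm:main}
Let $\LL$ be one of $\PD$, $\PL(\idis)$, $\MDL$, $\EMDL$ and $\ML(\idis)$. The set of finite algebras $(B,\wedge,\vee)$ that are representable in $\LL$ is recursively enumerable and Turing equivalent to the halting problem. For $\PL(\idis)$ and $\ML(\idis)$ the same holds for finite algebras $(B,\wedge,\vee,\idis)$, where a representation must respect all three operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transfer}, we enumerate the representable algebras by searching for embeddings into $\Cx(X)$ with $X$ finite.

Given a domino system $\DD$, compute $\rho_\DD$, the number $n$ of its letters, and the number $q$. Then compute, up to isomorphism, the finite list of all algebras with at most $f(n,q+1)$ elements in which $\rho_\DD$ fails. We claim that $\DD$ has a periodic tiling iff some algebra on this list is representable.

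If $\DD$ has a periodic tiling, take the interpretation of Lemma~\ref{lem:fromtiling}. The subalgebra generated by the values of the letters is representable, and $\rho_\DD$ fails in it. By Lemma~\ref{lem:bound} it is on the list. Conversely, suppose that an algebra on the list embeds into $\Cx(X)$ with $X$ finite. Then $\rho_\DD$ fails in $\Cx(X)$, and Lemma~\ref{lem:totiling} gives a periodic tiling. The first assertion now follows from Proposition~\ref{prop:domino}.

For the logics with $\idis$, the maps in the proof of Lemma~\ref{lem:transfer} also preserve $\idis$. Both $\wedge$ and $\vee$ distribute over unions of complexes. So the unions of nonempty sets of elements of a $(\wedge,\vee)$-subalgebra are closed under all three operations. The same reduction thus applies with the bound $2^{f(n,q+1)}$. \qed
\end{proof}

\begin{corollary}\label{cor:axioms}
Let $\LL$ be as in Theorem~\ref{thm:main}.
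\begin{enumerate}
\item There is no recursively enumerable set of first-order sentences in the signature $\{\wedge,\vee\}$ whose finite models are exactly the finite algebras representable in $\LL$.
\item There is no computable function $h$ such that every $n$-element algebra that is representable in $\PD$ has a representation with at most $h(n)$ proposition symbols.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a set of sentences as in (1), we could enumerate the finite algebras that are not representable, by searching for a violated sentence. Given a function as in (2), it would suffice to search for an embedding into $\Cx(\{0,1\}^{h(n)})$. In both cases representability would be decidable. \qed
\end{proof}

\subsection{Rules and schemata}

\begin{theorem}[Soundness of pure rules]\label{thm:rules}
Let $\LL$ be as in Theorem~\ref{thm:main}. The set of pure rules that are sound for $\LL$ is $\Pi^0_1$-complete. In particular, no calculus whose derivable rules are recursively enumerable derives exactly the sound ones among the pure rules.
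\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transfer}, a rule is sound iff it holds in $\Cx(X)$ for all finite $X$. This is a $\Pi^0_1$ condition. By Lemmas~\ref{lem:totiling} and~\ref{lem:fromtiling}, the rule $\rho_\DD$ is sound iff $\DD$ has no periodic tiling. Now apply Proposition~\ref{prop:domino}. \qed
\end{proof}

The \emph{intuitionistic implication} of \cite{av} is defined as follows: $T\models\varphi\to\psi$ iff every subteam of $T$ that satisfies $\varphi$ satisfies $\psi$. A schema is \emph{schematically valid} if each of its substitution instances by $\PD$-formulas holds in all teams.

\begin{corollary}\label{cor:implication}
Schematic validity is $\Pi^0_1$-complete for the schemata built from letters by $\vee$ and $\to$ alone.
\end{corollary}
\begin{proof}
The validity of each instance is decidable, which gives the upper bound.

In $\rho_\DD$, conjunctions occur only on the left sides of premises, and their conjuncts contain no $\wedge$. Replace each such conjunction $u_1\wedge\dots\wedge u_r$ by a new letter $P$, and add the premise $u_1\wedge\dots\wedge u_r\vdash P$. This does not affect soundness: $P$ can be interpreted as the conjunction, and terms are monotone. Express each added premise by the schema $u_1\to(\cdots\to(u_r\to P))$, and each other premise $s\vdash t$ by $s\to t$. Let $\theta_1,\dots,\theta_n$ be these schemata, and put
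\[
\theta:=\theta_1\to\big(\cdots\to\big(\theta_n\to((G\vee G)\to G)\big)\big).
\]
If a substitution refutes the rule, then it makes every $\theta_i$ valid and $(G\vee G)\to G$ invalid. So it makes $\theta$ invalid. Conversely, suppose that an instance of $\theta$ is invalid. By closure under subteams, some team $T$ satisfies the instances of all $\theta_i$ and of $G\vee G$, but not that of $G$. Interpret each letter by the subteams of $T$ that satisfy its instance. This refutes the rule in $\Cx(T)$. Hence $\theta$ is schematically valid iff $\rho_\DD$ is sound. \qed
\end{proof}

\section{Conclusion}

We proved that representability of finite algebras is undecidable for $\PD$, $\PL(\idis)$, $\MDL$, $\EMDL$ and $\ML(\idis)$, and that their sound pure rules are not recursively enumerable. Thus the valid formulas of these logics have complete calculi, whereas the rules governing their conjunction and disjunction do not. The proof uses the finiteness of the underlying sets, and Example~\ref{ex:finite} shows that complexes on arbitrary sets satisfy fewer pure rules. We leave open whether that smaller set of rules is decidable. We also leave open whether soundness is decidable for rules written with $\vee$ alone.

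\end{document}
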